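# Curves and Deadlines: Exact Limits on Center-of-Inertia Frequency Under Stacked Dynamic Response Services

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dynamic frequency response service is specified by a delivery curve and a delivery time. We determine what such specifications guarantee in closed loop. The setting is the center-of-inertia swing equation with enough reserve to cover the imbalance. Each service has a monotone Lipschitz curve and may deliver any value that its curve requested within the delivery time. We show that two scalar maps give the exact worst-case frequency band from rest, and a necessary and sufficient condition for settling under a constant imbalance. We then prove that settling is guaranteed whenever $\sum_jK_jT_j<\frac32M$, where $K_j$ is the largest slope of service $j$, $T_j$ its mean delivery time, and $M$ the inertia. The constant is best possible. To our knowledge it was previously available only for linear curves or a common delivery time, the constant for general stacks being 1. Finally, for hard deadlines, symmetric imbalance bounds and no damping, we find in closed form the infimum of the band width over all delivery curves.

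**Index Terms**—Fast frequency response, service stacking, time-varying delay, 3/2 stability theorem.

## I. Introduction

Low-inertia power systems buy frequency response by specification. In Great Britain, Dynamic Regulation (DR), Dynamic Moderation (DM) and Dynamic Containment (DC) each prescribe a nonlinear curve from frequency to power, with maximum delivery times of 10 s, 1 s and 1 s. Xu, Wan and Parisio [1] study how an Aggregated Response Unit (ARU) can meet such a specification at least cost. They treat frequency as the output of an exosystem, and they name service stacking as future work.

The system operator faces the converse problem. The services drive the frequency, and the operator knows only that each provider complies with its contract. Three questions follow:

- How far can the frequency move, over all compliant responses and all imbalances within given bounds?
- How much of each service can be stacked before compliant providers can sustain an oscillation?
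- How narrow a frequency band can any choice of curves guarantee?

Scheduling models constrain the nadir after a single loss, using prescribed ramps [2], [3], given delays [4], or bounds on governor models [5]. Network stability certificates require a gain below the local damping, passivity, or frequency-domain conditions on the devices [6]–[8]. None of these conditions follows from a curve and a deadline. Certificates for heterogeneous resources with delays, saturation and dead-bands are among the open problems listed in [9].

The closest results come from delay differential equations. With one delay bound $T$ and gain $K$, Myshkis [10] and Yorke [11] obtained the sharp threshold $KT=\frac32M$. With several delay bounds, Krisztin [12] obtained the threshold $\sum_jK_jT_j=\frac32M$ for constant linear gains. For variable gains he obtained $\sum_jK_jT_j=M$ and showed that this cannot be improved. A curve with a dead-band or a knee acts as a variable gain, so only the smaller constant applied to stacked services. Comparison with a maximally delayed test equation goes back to [10], and gives exact criteria for linear equations with several delays [13]. Bounding successive extrema by a scalar map is also an established technique [14]. We use both ideas.

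This paper contributes three results on the Center-of-Inertia (COI) frequency.

- **Exact tests.** For any stack of monotone Lipschitz curves with enough reserve, two scalar maps determine the worst-case band (Theorem 1) and whether every compliant response settles (Theorem 2).
- **A 3/2 law for nonlinear stacks.** For the same class, $\sum_jK_jT_j<\frac32M$ guarantees settling (Theorem 3). The condition is linear in the procured volumes, and its constant is sharp. The proof rests on an inequality that couples a downward swing to the following upward swing.
- **The limit of curve design.** For hard deadlines, no damping and imbalances in $[-P,P]$, the infimum of the band width is $4\Theta/M$. Here $\Theta$ is the sum of volume times deadline over the fastest $P$ megawatts (Theorem 4).

Section II introduces the key inequality and the grid model, and Section III formulates the problems. Section IV solves them, Section V applies the results to DR, DM and DC, and Section VI concludes. Two proofs are deferred to Section VII.

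## II. Preliminaries

### A. Notation, Terminology, and Basics

We write $[x]_+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. For a continuous signal $\omega$, let $\overline\omega(t,s)$ and $\underline\omega(t,s)$ be its maximum and minimum on $[t-s,t]$.

**Definition 1.** A *swing* is a concave increasing bijection $U:[0,S]\to[0,2]$ with $S<\infty$. Its inverse is denoted by $\zeta$. For $\theta\in[0,2]$ and $T\ge0$, put

$$
\phi=\min\{1,U\},\qquad N=\int_0^S\phi\,dt,\qquad f(\theta,T)=\frac1N\int_0^S\phi(t)\,\mathbf 1\{t>\zeta(\theta)+T\}\,dt .
$$

**Lemma 1.** *For any two swings and any $T\ge0$,*

$$
\int_0^2\big[1-f_1(\theta,T)-f_2(2-\theta,T)\big]_+\,d\theta\le T\Big(\frac1{N_1}+\frac1{N_2}\Big). \tag{1}
$$

*Proof.* See Appendix A. ∎

### B. Grid Frequency Dynamics

Let bus $k$ have inertia $M_k$, damping $D_k$ and frequency deviation $\omega_k$. Put $M=\sum_kM_k>0$ and $D=\sum_kD_k\ge0$. As in [1], all services respond to the COI deviation $\omega=\sum_kM_k\omega_k/M$. Adding the swing equations gives

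$$
M\dot\omega(t)=p(t)-D\omega(t)+\sum_{j=1}^m x_j(t), \tag{2}
$$

where $x_j$ is the total power delivered under service $j$. The imbalance $p$ is the remaining net injection, less line losses and less $\sum_kD_k(\omega_k-\omega)$. These last two terms vanish in a lossless network with uniform $D_k/M_k$, even with nonlinear power flows. We allow $p$ to be any measurable signal with values in a given interval $[p_-,p_+]$.

## III. Stacked Services in Closed Loop

### A. Compliance Constraint

Service $j$ has a volume $c_j\ge0$ and a delivery curve $h_j$, so it requests the power $c_jh_j(\omega)$. Under a *hard deadline* $T_j$, the delivered power may be any value requested during the last $T_j$ seconds.

To include gradual delivery, we describe the deadline by a random variable $\tau_j\ge0$, called the *delivery profile*. The number $\Pr(\tau_j\le s)$ is the fraction of a step that is due within $s$ seconds. Expectations are only a notation for averaging over this profile, and the model is deterministic.

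**Assumption 1.** Each $h_j$ is nonincreasing and Lipschitz, with $h_j(0)=0$ and $|h_j|\le1$. Each mean delivery time $T_j=\mathbb E\tau_j$ is finite.

**Definition 2.** The response $x_j$ is *compliant* if, for almost all $t$,

$$
c_j\,\mathbb E\,h_j\big(\overline\omega(t,\tau_j)\big)\le x_j(t)\le c_j\,\mathbb E\,h_j\big(\underline\omega(t,\tau_j)\big). \tag{3}
$$

**Remark 1.** A hard deadline is the case $\tau_j\equiv T_j$. It admits the exact tracking sought in [1], any time-varying delay up to $T_j$, and any average of such delayed requests.

Profiles also cover uncompensated asset dynamics. Suppose an ARU divides its request into nonincreasing curves and feeds them to first-order assets with time constants at most $T_j$. Each output is then an exponential average of past setpoints. Summing over the assets gives (3), with $\tau_j$ exponential of mean $T_j$.

### B. Problem Setup

Put $g_j=-c_jh_j$, and let $K_j$ be its Lipschitz constant. Damping is treated as service $0$, with $g_0(\omega)=D\omega$ and $\tau_0=T_0=0$. Let $g=\sum_{j=0}^mg_j$. Then (2) and (3) are equivalent to

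$$
p_--\sum_{j=0}^m\mathbb E\,g_j\big(\overline\omega(t,\tau_j)\big)\le M\dot\omega(t)\le p_+-\sum_{j=0}^m\mathbb E\,g_j\big(\underline\omega(t,\tau_j)\big). \tag{4}
$$

Services with the same profile can be merged by adding their curves $g_j$, since this leaves (4) unchanged.

**Assumption 2.** The reserve covers the imbalance: $p_-$ and $p_+$ lie in the range of $g$.

A *trajectory* is a continuous function $\omega:\mathbb R\to\mathbb R$ that is bounded for $t\le0$, and is locally Lipschitz and satisfies (4) almost everywhere for $t\ge0$. It is *complete* if the last two properties hold on all of $\mathbb R$. It starts *from rest* if $\omega=0$ for $t\le0$. When $p_-\le0\le p_+$, trajectories from rest are complete.

> **Problem: Band.** Find the closure $\mathcal R$ of the set of values taken by trajectories from rest.

> **Problem: Settling.** For a constant imbalance $p_-=p_+=p$, decide whether the stack *settles*, meaning that every trajectory converges to a point of $E=\{e:g(e)=p\}$.

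> **Problem: Design.** Given volumes and deadlines, choose the curves to minimize the width of $\mathcal R$.

The model is preserved by replacing $\omega$, $g_j(\cdot)$ and $p_\pm$ with $-\omega$, $-g_j(-\,\cdot)$ and $-p_\mp$. Every statement below therefore has a mirror image.

**Lemma 2.** *Under Assumptions 1–2, every trajectory is bounded. If $g(e)\ge p_+$ and $\omega(0)\le e$, then $\omega(t)\le e+\frac2M\sum_{j\ge1}c_jT_j$ for all $t\ge0$.*

*Proof.* During an excursion above $e$ that begins at $t_0$, (4) gives $M\dot\omega(t)\le\sum_{j\ge1}2c_j\Pr(\tau_j>t-t_0)$. Integration gives the upper bound. A lower bound follows from the mirror image. ∎

### C. Problem Reformulation

The *descent from $b$* is the solution of

$$
M\dot y(t)=p_--\sum_{j=0}^m\mathbb E\,g_j\big(y(t-\tau_j)\big),\qquad y(t)=b\ \text{ for }t\le0. \tag{5}
$$

The right-hand side is Lipschitz in the history. Hence $y$ exists and is unique for all $t\ge0$. On bounded time intervals, $y$ and $\dot y$ depend continuously on $(b,p_-)$.

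Let $S=\inf\{t\ge0:\dot y(t)\ge0\}\in[0,\infty]$ and define

$$
\Psi_-(b)=y(S),
$$

understood as a limit if $S=\infty$. In particular, $\Psi_-(b)=b$ exactly when $g(b)\le p_-$. The *ascent from $a$* and its end point $\Psi_+(a)\ge a$ are the mirror images, driven by $p_+$.

**Lemma 3.** *Let Assumptions 1–2 hold.*

1. *A trajectory with $\omega(t_0)=b$ may be continued by $\omega(t)=y(t-t_0)$.*
2. *If $S>0$, the speed $|\dot y|$ is nonincreasing on $[0,S)$ and tends to zero as $t\to S$.*
3. *The value $\Psi_-(b)$ is finite and $g(\Psi_-(b))\le p_-$, with equality if $S=\infty$.*

*Proof.* The value $y(t-t_0-\tau)=\omega(\max\{t_0,t-\tau\})$ is taken by $\omega$ in $[t-\tau,t]$. So (4) holds, which proves 1), and $y$ is bounded by Lemma 2.

Up to time $S$, $y$ is nonincreasing, and so is its speed by (5). The speed tends to zero by continuity if $S<\infty$, and by boundedness otherwise. For 3), let $t\to S$ in (5). Use $y(S-\tau_j)\ge y(S)$ if $S<\infty$, and dominated convergence if $S=\infty$. ∎

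The next lemma shows that no combination of pauses, reversals and uneven delays produces a deeper fall than the descent.

**Lemma 4.** *Let Assumptions 1–2 hold, and let $\omega$ be a complete trajectory with $\omega\le b$ on $(-\infty,t_1]$. Then*

$$
\omega(t_1)\ge\min\{\omega(t_0),\Psi_-(b)\}\qquad\text{for all }t_0\le t_1 .
$$

*Proof.* See Appendix B. ∎

## IV. Security Limits

### A. The Worst-Case Band

**Theorem 1.** *Let Assumptions 1–2 hold, with $p_-\le0\le p_+$ and $p_-<p_+$. Then $\mathcal R$ is the smallest interval $[a,b]$ containing $0$ such that*

$$
\Psi_-(b)\ge a,\qquad\Psi_+(a)\le b. \tag{6}
$$

*Its end points are the limits of the iteration*

$$
a_0=b_0=0,\qquad a_{n+1}=\min\{a_n,\Psi_-(b_n)\},\qquad b_{n+1}=\max\{b_n,\Psi_+(a_n)\}.
$$

*Proof.* Suppose $[a,b]\ni0$ satisfies (6). Then $a<b$, because $p_-$ and $p_+$ are not both zero. Suppose a trajectory from rest leaves $[a,b]$, and let $t^*$ be the infimum of the times at which it is outside. By symmetry, take $\omega(t^*)=a$. Then $\omega\le b$ until some time after $t^*$. Until that time Lemma 4 gives $\omega\ge\min\{0,\Psi_-(b)\}\ge a$, a contradiction. Thus $\mathcal R\subseteq[a,b]$.

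By Lemma 2, $\mathcal R$ is a compact interval. By Lemma 3 and continuous dependence, it is mapped into itself by $\Psi_\pm$. Hence the monotone sequences $a_n$ and $b_n$ converge to points $a_\infty,b_\infty\in\mathcal R$.

It remains to show that these limits satisfy (6). Let $y$ be the descent from $b_\infty$. If $S=0$, then $\Psi_-(b_\infty)=b_\infty\ge a_\infty$. Otherwise fix $t<S$. For large $n$, the descent $y_n$ from $b_n$ is still falling throughout $[0,t]$. Therefore

$$
a_\infty\le\Psi_-(b_n)\le y_n(t)\to y(t).
$$

Letting $t\to S$ gives $a_\infty\le\Psi_-(b_\infty)$. The other inequality is its mirror image. ∎

### B. Settling

For a constant imbalance, call $a<b$ a *sustained pair* if $\Psi_-(b)\le a$ and $\Psi_+(a)\ge b$. Such a pair has $g(a)<p<g(b)$. By Lemma 3, the descent from $b$ then reaches $a$ in finite time, and the ascent from $a$ reaches $b$ in finite time.

**Theorem 2.** *Let Assumptions 1–2 hold with $p_-=p_+=p$. The following are equivalent:*

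1. *The stack settles.*
2. *There is no nonconstant periodic trajectory.*
3. *There is no sustained pair.*

*Proof.* Clearly 1) implies 2). Given a sustained pair, alternate the descent from $b$ to $a$ with the ascent from $a$ to $b$. By Lemma 3 this is a periodic trajectory, so 2) implies 3).

Assume 3), and suppose a trajectory stays a fixed distance from $E$ along times $t_n\to\infty$. By Lemma 2 and the Arzelà–Ascoli theorem, a subsequence of $\omega(t_n+\cdot)$ converges locally uniformly to a bounded function $w$. The integrated form of (4) passes to the limit by dominated convergence. So $w$ is a complete trajectory with $w(0)\notin E$. By symmetry, let $g(w(0))<p$. Put $a=\inf w$ and $b=\sup w$.

Suppose $a<\Psi_-(b)$. Choose $t_1$ with $w(t_1)<\Psi_-(b)$ and $w(t_1)\le w(0)$. Lemma 4 gives $w\le w(t_1)$ on $(-\infty,t_1]$. Then $M\dot w\ge p-g(w(0))>0$ on that half-line, which contradicts boundedness. Hence $\Psi_-(b)\le a$.

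Also $g(b)>p$. Otherwise $b=\Psi_-(b)\le a$, and $w$ would be a constant outside $E$, which violates (4). The mirror argument now gives $\Psi_+(a)\ge b$. So $(a,b)$ is sustained, contrary to 3). We conclude that the distance from $\omega(t)$ to $E$ tends to zero.

Each $g_j$ has a constant value $g_j^*$ on the interval $E$. If $\omega$ did not converge, it would cross a fixed subinterval of $E$, of length $\ell>0$, during arbitrarily late intervals $[t_0,t_1]$ without leaving it. Put

$$
r_j(t_0,s)=\max_{t\in[t_0-s,t_0]}|g_j(\omega(t))-g_j^*| .
$$

On $[t_0,t_1]$, (4) gives $M|\dot\omega(t)|\le\sum_{j\ge1}\mathbb E[r_j(t_0,\tau_j)\mathbf 1\{\tau_j>t-t_0\}]$. Thus $M\ell\le\sum_{j\ge1}\mathbb E[\tau_jr_j(t_0,\tau_j)]$. The right-hand side tends to zero as $t_0\to\infty$ by dominated convergence, a contradiction. ∎

**Theorem 3.** *Let Assumption 1 hold. If*

$$
\sum_{j=1}^mK_jT_j<\tfrac32M, \tag{7}
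$$

*then the stack settles for every $D\ge0$ and every constant imbalance in the range of $g$.*

*The bound is sharp. Let $D=0$, and take one service with a hard deadline $T$ whose curve $g_1$ has slope $K$ on some interval. If $KT\ge\frac32M$, it fails to settle for some imbalance in the range of $g$.*

*Proof.* Suppose $(a,b)$ is a sustained pair, and put $\ell=(b-a)/2$. Let $y_1$ be the descent from $b$, stopped at the time $S_1$ when it reaches $a$. Let $y_2$ be the ascent from $a$, stopped at the time $S_2$ when it reaches $b$. By Lemma 3,

$$
U_1=(b-y_1)/\ell\qquad\text{and}\qquad U_2=(y_2-a)/\ell
$$

are swings.

Put $k_j(\theta)=g_j'(b-\ell\theta)$, which lies in $[0,K_j]$ for almost all $\theta\in[0,2]$. The level $b-\ell\theta$ is passed at time $\zeta_1(\theta)$ on the way down, and at time $\zeta_2(2-\theta)$ on the way up. So (5) and its mirror image read

$$
\begin{aligned}
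M\dot U_1(t)&=G_1-\sum_{j=0}^m\mathbb E\int_0^2k_j(\theta)\,\mathbf 1\{t>\zeta_1(\theta)+\tau_j\}\,d\theta,\\
M\dot U_2(t)&=G_2-\sum_{j=0}^m\mathbb E\int_0^2k_j(\theta)\,\mathbf 1\{t>\zeta_2(2-\theta)+\tau_j\}\,d\theta,
\end{aligned} \tag{8}
$$

where $G_1=(g(b)-p)/\ell$ and $G_2=(p-g(a))/\ell$. The imbalance cancels in their sum:

$$
G_1+G_2=\sum_{j=0}^m\int_0^2k_j\,d\theta .
$$

Multiply the $i$-th line of (8) by $\phi_i/N_i$, integrate over $[0,S_i]$, and add the two results. Since $\int\phi_i\dot U_i\,dt=\int_0^2\min\{1,u\}\,du=\frac32$, we obtain

$$
\frac32M\Big(\frac1{N_1}+\frac1{N_2}\Big)=\sum_{j=0}^m\mathbb E\int_0^2k_j(\theta)\big(1-f_1(\theta,\tau_j)-f_2(2-\theta,\tau_j)\big)\,d\theta .
$$

By $0\le k_j\le K_j$ and Lemma 1, the right-hand side is at most $(1/N_1+1/N_2)\sum_jK_jT_j$. Damping contributes nothing to this bound because $T_0=0$. This contradicts (7), so the stack settles by Theorem 2.

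For sharpness, let $g$ have slope $K$ on $[e-\ell,e+\ell]$, and take $p=g(e)$. The descent from $e+\ell$ has speed $K\ell/M$ until time $T$, and passes $e$ at time $M/K<T$. Its speed then falls linearly to zero over $[T,T+M/K]$. The total fall is $\ell(KT/M+\frac12)\ge2\ell$. The ascent is symmetric, so $(e-\ell,e+\ell)$ is sustained. ∎

**Remark 2.** With arbitrary variable gains, as in [12], a fast service can push the frequency toward equilibrium and then withdraw instead of opposing the overshoot. With fixed curves, the same slopes $k_j$ appear in both lines of (8). Lemma 1 charges the extra push in one swing against the braking in both. This is what raises the constant from 1 to 3/2.

Different services are steep in different frequency ranges, so one might hope to impose (7) at each frequency separately. That is not safe.

**Corollary 1.** *Let Assumptions 1–2 hold with a constant imbalance, and suppose $\sum_jT_jg_j'(\omega)\le\gamma M$ for almost all $\omega$. If $\gamma<1$, the stack settles. For every $\gamma>1/\ln2\approx1.443$, some such stack does not settle.*

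*Proof.* Let $(a,b)$ be sustained and take $e\in E$. After the descent passes $e$, at time $t_e$, we have

$$
M|\dot y(t)|\le\sum_j\big(g_j(b)-g_j(e)\big)\Pr(\tau_j>t-t_e).
$$

Integration gives $e-a\le\gamma(b-e)$. Similarly $b-e\le\gamma(e-a)$, so $\gamma\ge1$.

For the second claim, take $M=1$, $D=p=0$, and hard deadlines $T_j=1+j/m$. Put $\gamma_m=\big(\sum_{j=1}^m\frac1{m+j}\big)^{-1}$, which tends to $1/\ln2$. Let $g_j$ be odd, with slope $\gamma_m/T_j$ where $(j-1)/m<|\omega|<j/m$ and slope zero elsewhere. Then $\sum_jT_jg_j'\le\gamma_m$ and $g(1)=1$.

The descent from $1$ is $y=1-t$ on $[0,2]$, because there $y(t-T_j)\ge j/m$ and every $g_j$ remains saturated. By symmetry $(-1,1)$ is sustained. ∎

### C. Design of the Delivery Curves

Let the deadlines be hard and positive, and let $\sum_jc_j\ge P>0$. Define

$$
\Theta=\min\Big\{\sum_jq_jT_j:\ 0\le q_j\le c_j,\ \sum_jq_j=P\Big\}. \tag{9}
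$$

A minimizer $q$ takes the fastest $P$ megawatts available.

**Theorem 4.** *Let the deadlines be hard and positive, $D=0$, and $p_\pm=\pm P$. Over all curves satisfying Assumptions 1–2, the infimum of the width of $\mathcal R$ is*

$$
4\Theta/M .
$$

*Curves satisfying (7) come within any factor greater than $4/3$ of this value. If all deadlines are equal, such curves attain it.*

*Proof.* Let $\mathcal R=[a,b]$ and $L=b-a$. By (6) and Lemma 3, $g(a)\le-P$ and $g(b)\ge P$. So $G_1=g(b)+P$ and $G_2=P-g(a)$ are both at least $2P$.

Let $\mu$ be the measure on pairs $(j,\theta)$, with $\theta\in[0,L]$, that has density $g_j'(b-\theta)$. Its total mass is $G_1+G_2-2P$, and service $j$ has mass at most $2c_j$.

The descent from $b$ stays in $[a,b]$ until its stopping time $S$. Let $\zeta(\theta)$ be the time at which it passes $b-\theta$, with $\zeta(\theta)=\infty$ if it stops earlier. For $t<S$,

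$$
M|\dot y(t)|=G_1-\mu\{(j,\theta):\zeta(\theta)+T_j<t\}.
$$

The speed tends to zero, so the set $F_1=\{\zeta(\theta)+T_j<S\}$ has mass $G_1$. Integrating the speed gives

$$
ML\ge\int_{F_1}\big(\zeta(\theta)+T_j\big)\,d\mu .
$$

The speed is at most $G_1/M$, so $\zeta(\theta)\ge M\theta/G_1$. Also, scaling the service masses of $F_1$ by $P/G_1\le\frac12$ gives a feasible point of (9). Hence $\int_{F_1}T_j\,d\mu\ge G_1\Theta/P$, and

$$
G_1L\ge\int_{F_1}\theta\,d\mu+\frac{G_1^2\Theta}{MP}.
$$

The ascent gives the same inequality with $G_2$, a set $F_2$ of mass $G_2$, and $L-\theta$ in place of $\theta$. Comparing with the total mass shows that $\mu(F_1\cap F_2)\ge2P$. Add the two inequalities and put $G=G_1+G_2$:

$$
(G-2P)L\ge\frac{G^2\Theta}{2MP}.
$$

Since $G^2\ge8P(G-2P)$, it follows that $L\ge4\Theta/M$.

For the upper bounds, let $q$ solve (9). Take $g_j(\omega)=q_j\operatorname{sat}(\omega/\delta)$, where $\operatorname{sat}$ clips to $[-1,1]$. Lemma 2, applied with volumes $q_j$, gives $L\le2\delta+4\Theta/M$. Letting $\delta\to0$ identifies the infimum. These curves have $\sum_jK_jT_j=\Theta/\delta$, so (7) holds for $\delta>2\Theta/(3M)$. This gives the factor $4/3$.

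If all deadlines equal $T$, take $\delta=PT/M$, which satisfies (7). The descent from $2\delta$ keeps the speed $2P/M$ until it reaches $-\delta$. Its speed then falls linearly to zero in time $T$, so it stops at $-2\delta$. By symmetry $[-2\delta,2\delta]$ satisfies (6), and its width is $4\Theta/M$. ∎

**Remark 3.** In the setting of Theorem 4, no causal rule with the same volumes and deadlines can reduce this width by more than half, even if it uses frequency derivatives. Let each request be delivered after exactly $T_j$ seconds, and compare the runs from rest with $p\equiv P$ and $p\equiv-P$. At time $t$ they differ by at least

$$
\frac2M\int_0^t\Big(P-\sum_jc_j\mathbf 1\{s\ge T_j\}\Big)ds .
$$

The maximum of this expression over $t$ is $2\Theta/M$.

## V. Case Studies

### A. Setup

The following examples are computed analytically. We take a kinetic energy of 140 GW·s at 50 Hz, so $M=5600$ MW·s/Hz, and we read the delivery times as hard deadlines. The curves are odd and piecewise linear, with a dead-band of ±0.015 Hz.

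| Service | Knee (5%) | Full delivery | Largest slope | Deadline |
|---|---|---|---|---|
| DR | none | 0.2 Hz | 5.41 /Hz | 10 s |
| DM | 0.1 Hz | 0.2 Hz | 9.50 /Hz | 1 s |
| DC | 0.2 Hz | 0.5 Hz | 3.17 /Hz | 1 s |

Operational service rules contain further requirements. The examples show what curves and deadlines alone guarantee, and are not predictions for the British grid.

### B. Case Study: Settling

With $D=0$, Theorem 3 gives the exact volume limit for each service used alone. The limits are about 155 MW for DR, 884 MW for DM and 2653 MW for DC.

Now stack 70 MW of DR, 200 MW of DM and 1200 MW of DC. After merging the two 1 s services,

$$
\sum_jK_jT_j\approx3784+3800=7584\approx1.35M .
$$

So the stack settles under every compliant response and every covered constant imbalance. The criterion with constant 1 does not certify it. Neither does the single-deadline criterion with $T=10$ s, for which $KT\approx6.8M$.

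### C. Case Study: Frequency Band

Take 400 MW of DR alone, with $D=p=0$. Every descent from above 0.2 Hz stops at

$$
\frac{0.015+0.2}{2}-\frac{400\cdot10}{5600}\approx-0.607\ \text{Hz}.
$$

Compliant providers can therefore sustain an oscillation beyond ±0.5 Hz with no imbalance at all.

With 1 s deadlines and $D=0$, Theorem 4 shows that ±0.5 Hz can be guaranteed against all imbalances in $[-P,P]$ if and only if $P\le1400$ MW, given enough volume. At the limit, a linear curve that reaches 1400 MW at 0.25 Hz achieves this band and also settles.

## VI. Conclusions

For the COI model with compliance defined by (3), two scalar maps determine the worst-case band and the settling of any monotone Lipschitz stack with enough reserve. They yield the sharp linear procurement rule $\sum_jK_jT_j<\frac32M$. For hard deadlines, symmetric imbalance bounds and no damping, they also yield the exact limit of curve design.

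The extremal responses may jump at turning points. If providers face additional restrictions such as ramp limits, the guarantees remain valid but need not be tight. The best constant in Corollary 1 is located here only between $1$ and $1/\ln2$. Services driven by local bus frequencies, and the deviations of those frequencies from the COI, are not covered.

## VII. Appendix

### A. Proof of Lemma 1

**Part I: One swing.** Extend $\phi$ by $0$ for $t<0$ and by $1$ for $t>S$, and let $\Phi(t)=\int_{-\infty}^t\phi$. For $\theta\in[0,1]$, define

$$
\alpha(\theta)=\frac{\Phi(\zeta(\theta)+T)-\Phi(\zeta(\theta)-T)}N,\qquad
\eta(\theta)=\frac{\Phi(\zeta(\theta)-T)}N,\qquad
\beta(\theta)=\frac{[S-\zeta(2-\theta)-T]_+}N .
$$

All three are nonnegative. By the definition of $f$, and since $\phi=1$ after time $\zeta(1)$,

$$
1-f(\theta,T)\le\alpha(\theta)+\eta(\theta),\qquad f(2-\theta,T)=\beta(\theta). \tag{10}
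$$

We claim that

$$
\int_0^1\alpha\,d\theta=\frac TN,\qquad\eta\le\beta,\qquad\eta\le\tfrac23\theta^2\le\alpha+\beta . \tag{11}
$$

For the first claim, note that $\phi(t)$ is the measure of $\{\theta'\in[0,1]:\zeta(\theta')\le t\}$. Exchanging $\theta$ and $\theta'$ shows that, for each $r$,

$$
\int_0^1\big(\phi(\zeta(\theta)+r)+\phi(\zeta(\theta)-r)\big)\,d\theta=1 .
$$

Integrating over $r\in[0,T]$ gives the claim.

For the second, $\Phi(t)\le[t]_+$. Also $\zeta(\theta)\le S-\zeta(2-\theta)$, because $\zeta$ is convex with $\zeta(0)=0$ and $\zeta(2)=S$.

For the third, put $u=\zeta(1)$ and $v=S-u\ge u$. Then $N=v+\int_0^uU\,dt$. Concavity of $U$ gives $\int_0^uU\,dt\ge u/2$. Convexity of $\zeta$ gives $\zeta'\le v$ on $[0,1]$, so $\int_0^uU\,dt=\int_0^1\theta\zeta'(\theta)\,d\theta\le v/2$. Hence

$$
\tfrac32u\le N\le\tfrac32v .
$$

Since $\phi$ is nondecreasing and $\phi(\zeta(\theta))=\theta$,

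$$
N\eta\le\theta\zeta(\theta)\le\theta^2u\le\tfrac23\theta^2N .
$$

The same property gives $N\alpha\ge\theta T$, and convexity gives $S-\zeta(2-\theta)\ge\theta v$. Therefore

$$
N(\alpha+\beta)\ge\theta T+[\theta v-T]_+\ge\theta^2v\ge\tfrac23\theta^2N .
$$

This proves (11).

**Part II: Two swings.** Let $V(\theta)=1-f_1(\theta,T)-f_2(2-\theta,T)$. For $\theta\in[0,1]$, (10) gives

$$
V(\theta)\le\alpha_1+\eta_1-\beta_2,\qquad V(2-\theta)\le\alpha_2+\eta_2-\beta_1,
$$

with all terms on the right evaluated at $\theta$.

The sum of these two bounds is at most $\alpha_1+\alpha_2$, because $\eta_i\le\beta_i$. Each bound alone is also at most $\alpha_1+\alpha_2$, because $\eta_1\le\frac23\theta^2\le\alpha_2+\beta_2$, and likewise with the indices exchanged. So in all cases

$$
[V(\theta)]_++[V(2-\theta)]_+\le\alpha_1(\theta)+\alpha_2(\theta).
$$

Integrating over $[0,1]$ and using (11) gives (1). ∎

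### B. Proof of Lemma 4

**Part I: The running maximum.** Put $\rho(s)=\overline\omega(t_1,s)$ for $s\ge0$. This function is nondecreasing, locally Lipschitz and at most $b$. Define

$$
\Gamma(s)=\sum_{j=0}^m\mathbb E\,g_j\big(\rho(s+\tau_j)\big)-p_-,
$$

which is continuous and nondecreasing.

Where $\rho(s)>\omega(t_1-s)$, the function $\rho$ is locally constant. At almost every other point, $\rho'(s)=-\dot\omega(t_1-s)$. Since $\overline\omega(t_1-s,\tau)\le\rho(s+\tau)$, (4) gives

$$
M\rho'(s)\le[\Gamma(s)]_+\qquad\text{for almost all }s. \tag{12}
$$

Let $z=\Psi_-(b)$. If $\sup\rho\le z$, then $\Gamma\le0$ by Lemma 3. So $\rho$ is constant and $\omega(t_1)\ge\omega(t_0)$. From now on assume $\sup\rho>z$. Then $z<b$, and the descent $y$ from $b$ has $S>0$. We show that $\rho(0)\ge z$.

**Part II: Comparison at equal levels.** We claim that if $\rho(s_1)=y(t)$ with $t\in[0,S)$, then

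$$
\rho(s_1+r)\le y(t-r)\qquad\text{for all }r\ge0. \tag{13}
$$

Fix $t'\in(t,S)$, and let $y_\epsilon$ solve (5) with $p_--\epsilon$ in place of $p_-$. For small $\epsilon>0$, we have $\dot y_\epsilon<0$ on $[0,t']$ and $y_\epsilon(t')<\rho(s_1)$. Let $\vartheta$ be the inverse of $y_\epsilon$ on $[0,t']$.

The continuous function $s+\vartheta(\rho(s))$ tends to infinity. So it attains its minimum $\lambda$ over $[s_1,\infty)$ at some point $s^*$. Then

$$
\rho(s)\le y_\epsilon(\lambda-s)\qquad\text{for all }s\ge s_1,
$$

with equality at $s^*$. Put $t^*=\lambda-s^*\in[0,t')$. Monotonicity of the $g_j$ gives

$$
\Gamma(s^*)\le M|\dot y_\epsilon(t^*)|-\epsilon .
$$

If $s^*>s_1$, then for small $h>0$,

$$
\rho(s^*)-\rho(s^*-h)\ge y_\epsilon(t^*)-y_\epsilon(t^*+h).
$$

Divide by $h$, let $h\to0$, and use (12). This gives $[\Gamma(s^*)]_+\ge M|\dot y_\epsilon(t^*)|>0$, which contradicts the previous bound on $\Gamma(s^*)$. So $s^*=s_1$, and (13) follows on letting $\epsilon\to0$.

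**Part III: The stopping level.** Suppose $\rho(0)<z$, and let $s_0$ be the largest $s$ with $\rho(s)=z$. As $s_1\downarrow s_0$, the time $t$ in (13) tends to $S$. By (13) and (5), $\Gamma(s_1)\le M|\dot y(t)|$, which tends to zero by Lemma 3.

Hence $\Gamma\le0$ on $[0,s_0]$, and (12) makes $\rho$ constant there. So $\rho(0)=z$, a contradiction. Therefore $\omega(t_1)=\rho(0)\ge z$. ∎

## References

[1] Y. Xu, Q. Wan, and A. Parisio, "Frequency-varying optimization: A control framework for new dynamic frequency response services," *IEEE Trans. Power Syst.*, doi:10.1109/TPWRS.2025.3611641, arXiv:2509.18935.

[2] H. Chávez, R. Baldick, and S. Sharma, "Governor rate-constrained OPF for primary frequency control adequacy," *IEEE Trans. Power Syst.*, vol. 29, no. 3, 2014.

[3] L. Badesa, F. Teng, and G. Strbac, "Optimal portfolio of distinct frequency response services in low-inertia systems," *IEEE Trans. Power Syst.*, vol. 35, no. 6, 2020.

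[4] J. Zhang, F. Kottmann, J. C.-H. Peng, A. Perrig, and G. Hug, "Fast frequency response with heterogeneous communication delay management under the SCION Internet architecture," arXiv:2601.06879.

[5] "Adaptive frequency trajectory envelopes for scheduling low-inertia power systems with frequency security guarantees," arXiv:2612.42628.

[6] C. Zhao and S. Low, "Decentralized primary frequency control in power networks," arXiv:1403.6046.

[7] A. Kasis, E. Devane, and I. Lestas, "Primary frequency regulation with load-side participation: Stability and optimality," arXiv:1602.02800.

[8] V. Häberle, K. Zhuang, X. He, L. Huang, G. Hug, and F. Dörfler, "Next-generation grid codes: Towards a new paradigm for dynamic ancillary services," arXiv:2601.07090.

[9] E. Dall'Anese, J. W. Simpson-Porco, F. Dörfler, S. Bolognani, and S. Dhople, "Multi-time-scale control of power systems," arXiv:2610.36357.

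[10] A. D. Myshkis, *Linear Differential Equations with Retarded Argument* (in Russian). Moscow, 1951.

[11] J. A. Yorke, "Asymptotic stability for one dimensional differential-delay equations," *J. Differential Equations*, vol. 7, pp. 189–202, 1970.

[12] T. Krisztin, "On stability properties for one-dimensional functional differential equations," *Funkcial. Ekvac.*, vol. 34, pp. 241–256, 1991.

[13] V. V. Malygina and K. M. Chudinov, "Stability of solutions to differential equations with several variable delays, I–III," *Russian Math.*, vol. 57, 2013.

[14] E. Liz, V. Tkachenko, and S. Trofimchuk, "A global stability criterion for scalar functional differential equations," *SIAM J. Math. Anal.*, vol. 35, no. 3, 2003.
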